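\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{Two Ages, One Age, or None:\\ Sharp Limits on Age-Based Triggering in Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soleymani, Baras, and Johansson showed that an event trigger restricted to timestamps acts on two ages of information, its own and that of the controller. We determine the worst-case cost of removing these ages. The setting is theirs: a linear Gaussian process of any order, a finite horizon, a certainty-equivalent controller, a price per packet, and processing delays that are independent over time. We prove that a trigger that sees only the history of the age at the controller and its own decisions loses at most a factor $1+1/\sqrt2$ relative to the two-age optimum, and that this constant is sharp. More precisely, the worst-case excess over a two-age policy with communication cost $C$ and estimation cost $D$ is $\sqrt{2CD}$, for every positive ratio $D/C$. This excess is approached by scalar processes with periodic delay distributions, and by high-order processes with identically distributed delays. Finally, if the delays are bounded by $d\ge1$, a trigger that sees neither age loses at most a factor $d+1$, which is also sharp.
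\end{abstract}

\section{Introduction}
A sensor in a networked control system often needs a random time to turn a measurement into a usable observation. A camera that guides a remote vehicle, for example, may finish one frame at once and spend much longer on the next. The sensor knows when a frame is ready, but the controller does not. If transmissions are scheduled at the controller's end, some packets will be requested too early and carry nothing new, while others will be requested too late. Our aim is to find out how much performance this can cost.

Soleymani, Baras, and Johansson~\cite{sbj} studied such a system through the \emph{value of information}~\cite{sbh}. They showed that if the event trigger is restricted to timestamps, then the value of information can be written in terms of the \emph{age of information}. Their expression involves two ages, $\zeta_k$ at the event trigger and $\eta_k$ at the controller, so the resulting policy must still run at the sensor. This raises the question of how much further the restriction can be taken.

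We answer this question with sharp constants. For delays that are independent over time, removing $\zeta_k$ multiplies the optimal loss by at most $1+1/\sqrt2\approx1.707$. If an empty reply from the sensor costs only $\kappa$ and a packet costs $\theta\ge\kappa$, the constant becomes $1+\sqrt{\kappa/(2\theta)}$. For delays bounded by $d\ge1$, removing both ages multiplies the optimal loss by at most $d+1$. We construct examples showing that none of these constants can be reduced.

Several lines of work are close to ours. Abolhassani \emph{et al.}~\cite{abol} derived and compared optimal push and pull policies for a cache with Poisson updates and a linear staleness cost. Zhao and Kadota~\cite{zhao} designed schedulers that have imperfect knowledge of the ages. Etcibasi \emph{et al.}~\cite{etci} reduced state-independent scheduling of a scalar regulator with a fixed delay to a problem about inter-transmission times. Saurav and Vaze~\cite{saurav} and Hsu and Tseng~\cite{hsu} obtained competitive ratios for age plus transmission cost when decisions are made at the source. In the related acknowledgment problem, where arrivals are observed, the optimal ratios are $2$ for deterministic algorithms~\cite{dooly} and $e/(e-1)$ for randomized ones~\cite{karlin}. From that literature we borrow the balancing of waiting cost against packet cost, and the rounding of a fractional schedule by one random shift~\cite{buch}. Detecting a single hidden event by costly checks is the inspection problem of Barlow \emph{et al.}~\cite{barlow}, for which Keller~\cite{keller} found a square-root law under a frequent-checking approximation and Diamond~\cite{diamond} studied randomized minimax schedules. Our lower bound embeds an inspection problem in a control loop. Our upper bound must handle many hidden arrivals with overlapping effects on the loss. We are not aware of earlier work that determines the constants above.

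Section~\ref{s2} describes the model and the information structures. Section~\ref{s3} contains the results and their proofs, Section~\ref{s4} solves a small example, and Section~\ref{s5} concludes.

\section{Problem Statement}\label{s2}
Following~\cite{sbj}, consider
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_{k-\tau_k},\qquad k\in\cK=\{0,\dots,N\}.
\]
Here $x_0$ is Gaussian with mean $m_0$ and covariance $M_0$, the noise $w_k$ is Gaussian with zero mean and covariance $W\succ0$, and $\tau_k\in\mathbb N_0$ is a processing delay with $\tau_0=0$. Unless stated otherwise, all these variables are mutually independent. The distribution of $\tau_k$ is known and may depend on $k$. The example used in~\cite{sbj} is the \emph{two-point model}
\begin{equation}\label{twopoint}
\Prob(\tau_k=0)=p,\qquad \Prob(\tau_k=d)=1-p,\qquad k\ge1 .
\end{equation}

Obsolete observations, including any with a negative timestamp, are discarded. The freshest timestamp at the sensor is $g_k=\max_{t\le k}(t-\tau_t)$. If $\delta_k=1$, the observation $x_{g_k}$ and its timestamp reach the controller at time $k+1$. If $\delta_k=0$, nothing is sent. The freshest timestamp sent so far is $h_k=g_k$ in the first case and $h_k=h_{k-1}$ in the second, with $g_{-1}=h_{-1}=-1$. The two ages are
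\[
\zeta_k=k-g_k,\qquad \eta_k=k-h_{k-1},
\]
except that $\eta_k=\infty$ when $h_{k-1}=-1$.

The controller applies the linear-quadratic regulator gain to the estimate $\hat x_k$ obtained by propagating its freshest observation, or $m_0$ if it has none. For $Q\succeq0$ and $R\succ0$, let $S_{N+1}=Q$, $\Gamma_{N+1}=0$, and
\[
\Gamma_k=A^TS_{k+1}B(B^TS_{k+1}B+R)^{-1}B^TS_{k+1}A,\qquad S_k=Q+A^TS_{k+1}A-\Gamma_k .
\]
Let $\theta>0$ be the packet price and $e_k=x_k-\hat x_k$. Completing squares as in~\cite[Lemma~7]{sbj}, the rate-regulation loss is, up to normalization,
\[
\Phi=\E\sum_{k=0}^N\big(\theta\delta_k+\|x_{k+1}\|_Q^2+\|u_k\|_R^2\big)=\Psi+\Xi,
\]
where
\[
\Psi=C+D,\qquad C=\theta\E\sum_{k=0}^N\delta_k,\qquad D=\E\sum_{k=0}^N\|e_{k+1}\|^2_{\Gamma_{k+1}} .
\]
The constant $\Xi\ge0$ does not depend on the triggering policy. For $m_0=0$ it equals $\tr(A^TS_1AM_0)+\sum_{k=0}^N\tr(S_{k+1}W)$. Our upper bounds on ratios of $\Psi$ therefore also hold for $\Phi$. Our lower bounds also hold for $\Phi$, because $\Xi$ will be negligible in the examples that prove them.

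We compare three classes of policies. Every policy may use its past decisions and an independent random seed.
\begin{itemize}
\item A \emph{two-age} policy observes $\zeta_t$ and $\eta_t$ for $t\le k$. This is the restricted information structure of~\cite[Theorem~2]{sbj}.
\item A \emph{one-age} policy observes only $\eta_t$ for $t\le k$.
\item A \emph{no-age} policy observes nothing.
\end{itemize}
Policies in the first two classes may also use the observations already received by the controller, and hence the past control inputs. We denote the optimal values of $\Psi$ in the three classes by $\Psi_2\le\Psi_1\le\Psi_0$.

A one-age policy pays the full price for a packet that turns out to be useless. To cover cheaper empty replies, fix $\kappa\in(0,\theta]$. A \emph{request policy} is a one-age policy with the following change. At time $k$ it first chooses $\sigma_k\in\{0,1\}$. If $\sigma_k=1$, it learns $\zeta_k$ and then chooses $\delta_k$. Otherwise $\delta_k=0$. It pays $\kappa\sigma_k+(\theta-\kappa)\delta_k$ in place of $\theta\delta_k$. We denote its optimal loss by $\Psi_1(\kappa)$.

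\section{Main Results}\label{s3}
We begin by writing the loss in terms of timestamps. For $0\le h\le k$, define
\[
c_k(h)=\sum_{t=0}^{k-h}\tr\big(\Gamma_{k+1}A^tW(A^t)^T\big),\qquad
c_k(-1)=c_k(0)+\tr\big(\Gamma_{k+1}A^{k+1}M_0(A^{k+1})^T\big).
\]
Each function $c_k$ is nonnegative and nonincreasing. Our upper bounds use no other property of these functions.

\begin{lemma}\label{reduce}
Every policy described in Section~\ref{s2} satisfies $D=\E\sum_kc_k(h_k)$, and can be replaced at equal costs by a policy of the same class that uses no state values. Moreover, $\Psi_1(\theta)=\Psi_1$.
\end{lemma}

\begin{proof}
Let $\mathcal F_{-1}$ be generated by the seed and all the delays. For $t\ge0$, let $\mathcal F_t$ also include $x_0,w_0,\dots,w_{t-1}$. Up to and including its first transmission of a timestamp larger than $t$, the policy uses only $\mathcal F_t$-measurable data. Hence $\{h_k\le t\}\in\mathcal F_t$, and so $\{h_k=h\}\in\mathcal F_h$. On this event, for $h\ge0$, the error $e_{k+1}$ equals $\sum_{t=0}^{k-h}A^tw_{k-t}$. For $h=-1$ it equals $\sum_{t=0}^kA^tw_{k-t}+A^{k+1}(x_0-m_0)$. In both cases the expression is independent of $\mathcal F_h$, which gives the formula for $D$.

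The costs thus depend only on the joint distribution of the delays and the decisions. This distribution is unchanged if the policy reads its state values from a simulated copy of the loop, with noise drawn from the seed.

Finally, a one-age policy is a request policy with $\sigma_k=\delta_k$. Conversely, when $\kappa=\theta$, transmitting at every request adds no communication cost, cannot decrease any $h_k$, and reveals $\zeta_k=\eta_{k+1}-1$.
\end{proof}

The next two lemmas give the upper bound. The first one constructs a request rule under the temporary assumption that each request reveals the whole past.

\begin{lemma}\label{follow}
Let $-1=f_{-1}\le f_0\le\dots\le f_N$ be an unknown sequence of integers with $f_k\le k$. Suppose that a request at time $j$ reveals $f_0,\dots,f_j$. For every $T>0$, there is a randomized request rule such that, for every such sequence and every $\cS\subseteq\cK$,
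\begin{equation}\label{pathwise}
\E\sum_{k=0}^N\big(\kappa\sigma_k+c_k(f_{j(k)})\big)\le\Big(\kappa+\frac T2\Big)|\cS|+\Big(1+\frac\kappa T\Big)\sum_{k=0}^Nc_k(f_{s(k)}).
\end{equation}
Here $j(k)$ and $s(k)$ are the last request time and the last element of $\cS$ not exceeding $k$, each equal to $-1$ if there is none.
\end{lemma}

\begin{proof}
We first define a nondecreasing sequence $Y_k$ that depends on $f$ but involves no randomness. Put $Y_{-1}=0$ and $\iota(y)=\min\{j\ge-1:Y_j\ge y\}$. Given $Y_{-1},\dots,Y_{k-1}$, let
\[
\chi_k(v)=c_k\big(f_{\iota(Y_{k-1}+v-1)}\big),\qquad 0<v\le1 .
\]
This function is nonincreasing and left-continuous. Therefore $\{v\in(0,1]:Tv\le\chi_k(v)\}=(0,\Delta_k]$ for some $\Delta_k\in[0,1]$. Set $Y_k=Y_{k-1}+\Delta_k$. Then
\begin{align}
T\Delta_k&\le c_k\big(f_{\iota(Y_k-1)}\big),\label{fa}\\
\chi_k(v)&\le T\Delta_k\qquad\text{for }\Delta_k<v\le1.\label{fb}
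\end{align}
Inequality (\ref{fa}) is the defining condition at $v=\Delta_k$, and is trivial if $\Delta_k=0$. For (\ref{fb}), note that $\chi_k(v)\le\chi_k(v')<Tv'$ whenever $\Delta_k<v'\le v$, and let $v'\downarrow\Delta_k$.

Draw $U$ uniformly from $(0,1]$, and call $U,U+1,U+2,\dots$ the marks. The rule makes a request at time $k$ if $(Y_{k-1},Y_k]$ contains a mark.

We check that this rule uses only revealed data. Suppose that $Y_{-1},\dots,Y_{k-1}$ are known at the start of step $k$, and let $Y_{k-1}+v$ be the first mark above $Y_{k-1}$. Then $j(k-1)=\iota(Y_{k-1}+v-1)$, so $\chi_k$ is known on $(0,v]$. In particular, the request condition $Tv\le\chi_k(v)$ can be tested. If it holds, the request reveals $f_0,\dots,f_k$, which determine $Y_k$. If it fails, then $\Delta_k<v$, and the known part of $\chi_k$ determines $Y_k$. This completes the induction. We also see from (\ref{fb}) that at a step without a request,
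\begin{equation}\label{silent}
c_k(f_{j(k)})=\chi_k(v)\le T\Delta_k .
\end{equation}

Now fix $k$, and write $s=s(k)$ and $o_k=c_k(f_s)$. Put $\varphi_k=Y_k-Y_{s-1}$, with $\varphi_k=\infty$ if $s=-1$. The event $j(k)\ge s$ has probability $\min\{1,\varphi_k\}$, and on it $c_k(f_{j(k)})\le o_k$. Outside this event, (\ref{silent}) applies. Since $\E\sigma_k=\Delta_k$, the expected cost of step $k$ is at most
\[
o_k+\kappa\Delta_k+T\Delta_k(1-\varphi_k)_+ .
\]
If $\varphi_k>1$, then $\iota(Y_k-1)\ge s$, so (\ref{fa}) gives $\Delta_k\le o_k/T$. The expected cost is then at most $(1+\kappa/T)o_k$. If $\varphi_k\le1$, it is at most
\[
o_k+\int_{\varphi_k-\Delta_k}^{\varphi_k}\big(\kappa+T(1-v)\big)\,dv .
\]
For steps of this second kind that share the same $s\in\cS$, the intervals $(\varphi_k-\Delta_k,\varphi_k]$ are disjoint subsets of $(0,1]$. Their integrals add up to at most $\kappa+T/2$. Summing over $k$ proves (\ref{pathwise}).
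\end{proof}

Call a request policy \emph{logged} if a request at time $j$ reveals all of $g_0,\dots,g_j$. When the delays are independent, this extra information is worthless.

\begin{lemma}\label{log}
The optimal loss over logged request policies equals $\Psi_1(\kappa)$.
\end{lemma}

\begin{proof}
Put $c_{-1}=0$. For $j=N,\dots,-1$, define
\[
V_j(g,h)=\min_{j<l\le N+1}\Big\{\sum_{k=j}^{l-1}c_k(h)+\E\min\big[\kappa+V_l(g',h),\ \theta+V_l(g',g')\big]\Big\},
\]
where $g'=\max\{g,\max_{j<t\le l}(t-\tau_t)\}$ and the expectation is omitted for $l=N+1$.

Fix the seed of a logged policy. After a request at time $j$, or at the start when $j=-1$, the policy learns nothing until its next request. The time $l$ of that request, taken as $N+1$ if there is none, is therefore a function of $g_0,\dots,g_j$. The later delays are independent of these variables, so the conditional distribution of $g_l$ is that of $g'$ with $g=g_j$. By backward induction, the conditional remaining cost, including $c_j(h_j)$, is at least $V_j(g_j,h_j)$. Thus every logged policy costs at least $V_{-1}(-1,-1)$. The minimizers in the recursion define a request policy that attains this value and uses no log.
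\end{proof}

The next three lemmas prepare the lower bound. Fix $T>0$. Let $X$ be the sum of $Z$ independent uniform variables on $[0,T]$, where $Z$ is independent of them and
\[
\Prob(Z=i)=(1-\rho)\rho^i,\quad i\ge0,\qquad \rho=\frac{T}{T+\kappa}.
\]
This is the Pollaczek--Khinchine form of the waiting time in an M/D/1 queue. Its mean is $\mu=T^2/(2\kappa)$.

\begin{lemma}\label{inspect}
Let $0\le t_1\le t_2\le\cdots$ tend to infinity, and let $J=\min\{i:t_i\ge X\}$. Then $\E[\kappa J+t_J]\ge\kappa+\mu+T$.
\end{lemma}

\begin{proof}
Let $\bar F(t)=\Prob(X>t)$ and $\Lambda(t)=\E(X+T-t)_+=\int_{t-T}^\infty\bar F(v)\,dv$. With probability $1-\rho$, the variable $X$ is zero. Otherwise it is a uniform variable plus an independent copy of $X$. Hence, for $t\ge0$,
\[
(T+\kappa)\bar F(t)=\int_{t-T}^t\bar F(v)\,dv=\Lambda(t)-\Lambda(t+T).
\]
The function $\Lambda$ is convex and has the subgradient $-\bar F(t)$ at $t+T$. So, for every $t'$,
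\[
\Lambda(t')\ge\Lambda(t+T)-(t'-t-T)\bar F(t)=\Lambda(t)-(\kappa+t'-t)\bar F(t).
\]
Since $\Lambda(t_i)\to0$, telescoping gives
\[
\E[\kappa J+t_J]=\kappa+t_1+\sum_{i\ge1}(\kappa+t_{i+1}-t_i)\bar F(t_i)\ge\kappa+t_1+\Lambda(t_1)\ge\kappa+\mu+T.\qedhere
\]
\end{proof}

In a control loop, the role of time in Lemma~\ref{inspect} will be played by the accumulated estimation cost.

\begin{definition}
A \emph{window} consists of $m$ consecutive steps, numbered $r=0,\dots,m-1$, levels $0=z_0\le\dots\le z_m$, and a ready step $I\in\{0,\dots,m\}$ determined by the delays in these steps. We require that $g_k$ take one deterministic value at all steps $r<I$. We also require that the estimation cost $c_k(h_k)$ of step $r$ be at least $z_{r+1}-z_r$, unless a transmission has occurred at a step in $[I,r]$.
\end{definition}

\begin{lemma}\label{window}
Suppose that $z_m\ge b+\theta$ for some $b>0$, and that $I$ can be coupled with $X$ so that $z_I\ge X$ on $\{I<m\}$. Then every request policy pays in the window an expected cost of at least
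\[
\theta+\mu+T-\beta(b),\qquad\text{where}\quad\beta(b)=(T+\kappa)\E\big\lceil(X-b)_+/T\big\rceil .
\]
\end{lemma}

\begin{proof}
Condition on the seed and the delays before the window. Consider the steps at which the policy would make requests if every answer were the deterministic value in the definition. Let $r_1<\dots<r_q$ be those of them whose level is at most $b$. Put $t_i=z_{r_i}$ for $i\le q$, and continue the sequence with $b,b+T,b+2T,\dots$. Let $J$ be as in Lemma~\ref{inspect}, and put $J'=\min\{J,q+1\}$.

For $i<J'$ we have $z_{r_i}<X$, and so $r_i<I$. The policy therefore makes these $J'-1$ requests and pays at least $\kappa$ for each. Any further request in the window has level at least $t_{J'}$. If the policy transmits at some step $r\ge I$ of the window, it pays $\theta$ for that step and an estimation cost of at least $t_{J'}$. If it does not, its estimation cost is at least $z_m\ge\theta+t_{J'}$. In both cases the total is at least $\theta-\kappa+\kappa J'+t_{J'}$. Finally,
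\[
(\kappa J+t_J)-(\kappa J'+t_{J'})=(T+\kappa)\big\lceil(X-b)_+/T\big\rceil ,
\]
so the claim follows from Lemma~\ref{inspect}.
\end{proof}

\begin{lemma}\label{line}
Let $0=z_0\le\dots\le z_m$, $\eps>0$, and $N=m+1$. For each $\omega>0$, there is a time-invariant instance of order $N+1$ with $W\succ0$ such that, as $\omega\to0$, $\Xi=\eps+O(\omega)$ and
\[
c_k(h)=\begin{cases}z_k-z_{k-1}+O(\omega),&\text{if }h\le0\text{ and }1\le k\le m,\\ O(\omega),&\text{otherwise.}\end{cases}
\]
All the error terms are nonnegative.
\end{lemma}

\begin{proof}
Put $\alpha_1=\eps$ and $\alpha_{r+2}=\eps+z_r$ for $0\le r\le m$. With superscripts denoting coordinates, consider the delay line
\[
x^1_{k+1}=w^1_k,\qquad x^{j+1}_{k+1}=x^j_k+\big(\alpha_j^{-1}-\alpha_{j+1}^{-1}\big)^{1/2}u^j_k+w^{j+1}_k,\qquad 1\le j\le N.
\]
Let $Q=\diag(0,\dots,0,\alpha_{N+1})$, $W=\diag(1,\omega,\dots,\omega)$, $M_0=\diag(\omega,\dots,\omega)$, and $m_0=0$, and let $R$ be the identity. Backward induction in the Riccati recursion shows that $S_k$ and $\Gamma_k$ are diagonal, with
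\[
(S_k)_{jj}=\alpha_j\1_{j\ge k},\qquad(\Gamma_k)_{jj}=(\alpha_{j+1}-\alpha_j)\1_{k\le j\le N}.
\]
The quantities $c_k(h)$ and $\Xi$ are affine and nondecreasing in $\omega$. At $\omega=0$ we have $\Xi=\alpha_1$, $c_k(-1)=c_k(0)$, and $c_k(h)=\sum_{j=1}^{k-h+1}(\Gamma_{k+1})_{jj}$ for $h\ge0$. This sum vanishes unless $h=0$ and $k<N$, in which case it equals $\alpha_{k+2}-\alpha_{k+1}$.
\end{proof}

We can now state the two main theorems. The first bounds the cost of removing the age at the sensor.

\begin{theorem}\label{upper}
Let the delays be independent over time, and let $0<\kappa\le\theta$. If a two-age policy has costs $C$ and $D$, then
\begin{equation}\label{main}
\Psi_1(\kappa)\le C+D+\sqrt{2(\kappa/\theta)\,CD}.
\end{equation}
In particular, $\Psi_1(\kappa)\le\big(1+\sqrt{\kappa/(2\theta)}\,\big)\Psi_2$ and $\Psi_1\le(1+1/\sqrt2)\Psi_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, we may assume that the given policy $\pi$ uses only timestamps and its seed. Let $\cS$ be its set of transmission times and $f_k$ its freshest transmitted timestamp, so that $f_{s(k)}=f_k$. A logged policy that draws the seed of $\pi$ can reconstruct, at a request at time $j$, all decisions of $\pi$ up to time $j$.

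Let this logged policy make requests by applying Lemma~\ref{follow} to $f$, with an independent $U$. At a request at time $j$, let it transmit if $\pi$ has transmitted after the previous request and no later than $j$. It then transmits at most $|\cS|$ times, and its timestamp satisfies $h_k\ge f_{j(k)}$. Apply (\ref{pathwise}) conditionally on the delays and the seed of $\pi$, add $(\theta-\kappa)|\cS|$, and take expectations. By Lemma~\ref{log},
\[
\Psi_1(\kappa)\le C+D+\frac{TC}{2\theta}+\frac{\kappa D}{T}.
\]
The infimum over $T>0$ gives (\ref{main}). The remaining claims follow from $2\sqrt{CD}\le C+D$ and Lemma~\ref{reduce}.
\end{proof}

The second theorem shows that (\ref{main}) is tight for every positive ratio $D/C$.

\begin{theorem}\label{lower}
Fix $0<\kappa\le\theta$ and $\mu>0$. Consider either of the following families:
\begin{enumerate}
\item[(i)] scalar processes, with independent delays whose distributions are periodic after the first period;
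\item[(ii)] processes of arbitrary order, with the two-point model (\ref{twopoint}).
\end{enumerate}
The family contains a sequence of instances, with two-age policies and integers $\nu\ge1$, along which
\[
\frac C\nu\to\theta,\qquad\frac D\nu\to\mu,\qquad\frac\Xi\nu\to0,\qquad\frac{\Psi_1(\kappa)}\nu\to\theta+\mu+\sqrt{2\kappa\mu}.
\]
Consequently, over either family,
\[
\sup\frac{\Psi_1(\kappa)}{\Psi_2}=1+\sqrt{\frac{\kappa}{2\theta}},\qquad\sup\frac{\Psi_1}{\Psi_2}=1+\frac1{\sqrt2}.
\]
\end{theorem}

\begin{proof}
Put $T=\sqrt{2\kappa\mu}$, so that $\E X=\mu$. Given $\eps>0$, choose $b$ with $\beta(b)\le\eps$, which is possible by dominated convergence. Then also $\E(X-b)_+\le\eps$. In each family we build $\nu$ disjoint windows that satisfy the assumptions of Lemma~\ref{window} and have $z_I\le X+\eps$. Since these assumptions imply $z_I\ge\min\{X,b\}$, we will have
\begin{equation}\label{goal}
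\Psi_1(\kappa)\ge\nu(\theta+\mu+T-\eps),\qquad|\E z_I-\mu|\le\eps .
\end{equation}

\emph{Family (i).} Choose $a>1$ with $(a^2-1)(b+\theta+\eps)<\eps$, and let $m$ be the least integer with $\eps(a^{2m}-1)>b+\theta$. Take $A=a$, $B=Q=1$, $m_0=0$, and $M_0=W$. For every horizon and every $k\le N$, the Riccati recursion gives
\begin{equation}\label{ric}
1\le S_k\le1+a^2R,\qquad\gamma:=\frac{a^2}{1+R}\le\Gamma_k\le a^2(1+a^2R).
\end{equation}
Choose $R$ so small that $S_k\le2$ and $\Gamma_k\le(1+\eps)\gamma$. Define
\[
H(l)=\gamma W\sum_{i=0}^{l-1}\sum_{t=0}^ia^{2t}.
\]
For $0\le h\le k<N$, the cost $c_k(h)$ lies between $H(k-h+1)-H(k-h)$ and $1+\eps$ times this quantity.

For a period $L>m$, choose $W$ so that $H(L)=\eps$, and put $z_r=H(L+r)-H(L)$. As $L\to\infty$, we have $LW\to0$ and $z_r\to\eps(a^{2r}-1)$. By the choice of $a$ and $m$, we can thus fix $L$ so that
\[
z_m\ge b+\theta,\qquad z_{r+1}-z_r\le\eps\quad(r<m),\qquad2W(a^2+1+2L)\le\eps .
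\]
Let $I$ be the least $r<m$ with $z_r\ge X$, or $m$ if there is none. Then $z_I\ge X$ on $\{I<m\}$, and $z_I\le X+\eps$.

Take any integer $\nu\ge1/\eps$ and $N=(\nu+1)L$. For $k<L$, put $\tau_k=k$. For $k=iL+r$ with $i\ge1$ and $0\le r<L$, let $\tau_k=r$ with probability $\Prob(I=r\mid I\ge r)$, read as one for $r\ge m$, and let $\tau_k=r+L$ otherwise. These choices are independent. The only observations are then the frames $x_{iL}$, and frame $i\ge1$ becomes ready at time $iL+I_i$, where the $I_i$ are independent copies of $I$.

Until frame $i$ is transmitted, $h_k\le(i-1)L$, so the estimation cost at time $iL+r$ is at least $z_{r+1}-z_r$. Hence the steps $iL,\dots,iL+m-1$ form a window for each $i=1,\dots,\nu$, and (\ref{goal}) holds.

Consider the two-age policy that sends each of the frames $0,\dots,\nu$ as soon as it is ready. It has $C=(\nu+1)\theta$. For $1\le i\le\nu$, its estimation cost while it holds frame $i-1$ lies between $z_{I_i}$ and $(1+\eps)H(L+I_i)=(1+\eps)(\eps+z_{I_i})$. The last frame contributes at most $(1+\eps)\eps$. Moreover, $\Xi\le2W(a^2+N+1)\le\nu\eps$. Letting $\eps\to0$ gives the first three limits.

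\emph{Family (ii).} The distribution function of $X$ is strictly increasing on $[0,\infty)$. Hence its quantile function $F^{-1}(v)=\min\{t\ge0:\Prob(X\le t)\ge v\}$ is continuous and unbounded on $[0,1)$. For $0<p\le1-\rho$, put
\[
v_r=1-(1-p)^{r+1},\qquad z_r=F^{-1}(v_r),
\]
so that $z_0=0$. Let $m$ be the least index with $z_m\ge b+\theta$. We have $v_{r+1}-v_r\le p$ and $v_m\le\Prob(X\le b+\theta)+p$. By uniform continuity on compact subsets of $[0,1)$, we can choose $p$ so small that $z_{r+1}-z_r\le\eps$ for all $r<m$.

Use the instance of Lemma~\ref{line} and the model (\ref{twopoint}) with $d=N$. Let $I+1$ be the first time $k\in\{1,\dots,m\}$ with $\tau_k=0$, or $m+1$ if there is none. Before this time $g_k=0$, so the times $1,\dots,m$ form a window. To couple $I$ with $X$, take $\xi$ uniform on $(0,1)$ and put $X=F^{-1}(\xi)$. Realize $I$ as the least $r<m$ with $\xi\le v_r$, or $m$ if there is none. Then $z_I\ge X$ on $\{I<m\}$, and $z_I\le X+\eps$. Thus (\ref{goal}) holds with $\nu=1$.

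The two-age policy that transmits only at time $I+1$ has $C=\theta$ and $D=\E z_I+O(\omega)$, while $\Xi=\eps+O(\omega)$. Choosing $\omega$ small enough for each $\eps$ and letting $\eps\to0$ gives the first three limits.

In both families, the fourth limit follows from (\ref{goal}) and (\ref{main}). For the suprema, take $\mu=\theta$, and use $\Psi_2\le C+D$ and Theorem~\ref{upper}.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} say that replacing the two-age policy of~\cite{sbj} by the best policy at the controller's end can raise the loss by about $70.7\%$, and never by more. In family (i), the sensor captures frames periodically and processes them in independent, identically distributed times. The excess recurs in every period, so it persists over arbitrarily long horizons. The dependence on $\kappa$ shows that cheap empty replies help only slowly: at one percent of the packet price, the worst-case excess is still about $7\%$.

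Independence of the delays entered the upper bound only through Lemma~\ref{log}. It can be dropped if the packets carry past timestamps.

\begin{corollary}\label{cor}
Suppose that a packet sent at time $k$ also carries $g_0,\dots,g_k$. There is a randomized rule at the controller, using no knowledge of the delay distribution, whose expected loss on every fixed delay sequence is at most $1+1/\sqrt2$ times that of the best fixed schedule for that sequence. No smaller factor is possible for all instances.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{follow} with $f=g$, $\kappa=\theta$, and $T=\sqrt2\,\theta$, and transmit at every request. A smaller factor, averaged over the delays and combined with Lemma~\ref{log}, would contradict Theorem~\ref{lower}.
\end{proof}

The optimal one-age policy given by Lemma~\ref{log} uses the time of its last transmission as well as $\eta_k$. A time-varying threshold on $\eta_k$ alone still achieves a constant factor.

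\begin{proposition}\label{thr}
For any joint distribution of the delays, independent of $x_0$ and the noise, there are deterministic thresholds $\bar\eta_k$ such that the policy that transmits when $k-h_{k-1}\ge\bar\eta_k$ has loss at most $2\Psi_2$.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{reduce} does not use independence among the delays. Take independent uniform variables $U_k$ on $(0,1]$, and transmit when $c_k(h_{k-1})\ge\theta U_k$. Since $c_k$ is nonincreasing, each realization of these variables gives a threshold policy.

Fix the delays and a schedule $\cS$, and put $o_k=c_k(g_{s(k)})$. Given the past, write $c=c_k(h_{k-1})$ and $q_k=\min\{1,c/\theta\}$. The expected cost of step $k$ is at most $q_k(\theta+o_k)+(1-q_k)c$. Call the step late if $s(k)\ge0$ and the rule has not transmitted in $[s(k),k-1]$. If the step is not late, then $c\le o_k$, and the cost is at most $2o_k$. If it is late, the cost is at most $o_k+2\theta q_k$.

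At most $|\cS|$ transmissions occur at late steps, so the sum of $q_k$ over late steps has expectation at most $|\cS|$. The total expected cost is therefore at most $2(\theta|\cS|+\sum_ko_k)$. Let $\cS$ be the schedule of an optimal two-age policy, average over the delays, and fix the best realization of the $U_k$.
\end{proof}

We finally remove the age at the controller as well. No universal constant survives.

\begin{theorem}\label{none}
If $\tau_k\le d$ for all $k$, where $d\ge1$ is an integer, then $\Psi_0\le(d+1)\Psi_2$. For every such $d$, the suprema of $\Psi_0/\Psi_2$ and $\Psi_0/\Psi_1$ over scalar processes with the model (\ref{twopoint}) both equal $d+1$.
\end{theorem}

\begin{proof}
Take a two-age policy with costs $C$ and $D$, schedule $\cS$, and timestamps $h_k$. Draw an independent copy $\cS'$ of $\cS$, and transmit at all times of $\cK$ that belong to $\cS'+\{0,\dots,d\}$. This is a no-age policy with communication cost at most $(d+1)C$.

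Let $s'$ be the last element of $\cS'\cup\{-1\}$ not exceeding $k$. If $s'\ge0$ and $k\le s'+d$, the new policy holds the timestamp $g_k$. Otherwise it holds a timestamp of at least $s'$, because $g_{s'+d}\ge s'$ when $s'\ge0$. Its estimation cost at step $k$ is thus at most $c_k(g_k)+c_k(s')$. Since $h_k\le g_k$ and $h_k\le s(k)$, and $s'$ is distributed as $s(k)$, each term has expectation at most $\E c_k(h_k)$. Hence $\Psi_0\le(d+1)C+2D\le(d+1)(C+D)$.

For sharpness, take $A=a$, $B=Q=W=M_0=1$, $m_0=0$, $R=a^{-2}$, and $\theta=a^{2d+3}$. Let $a\to\infty$ with $N$ and $p\in(0,1)$ fixed. By (\ref{ric}), $a^2/2\le\Gamma_k\le2a^2$ for $k\le N$, and $\Xi=o(\theta)$. For $0\le h\le k<N$, the ratio $c_k(h)/\theta$ tends to zero if $k-h\le d$, and to infinity otherwise.

An optimal no-age policy can be taken deterministic. Suppose that it skips a time $k$ with $d+1\le k<N$. With probability $(1-p)^N$, all of $\tau_1,\dots,\tau_N$ equal $d$, and then $h_k\le g_{k-1}=k-d-1$. Its loss divided by $\theta$ therefore diverges. Hence $\liminf\Psi_0/\theta\ge N-d-1$.

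On the other hand, the one-age policy that transmits when $\eta_k>d$ keeps $h_k\ge0$ and $k-h_k\le d$ for all $k$. With probability $p^N$ it transmits only at the multiples of $d+1$. Hence
\[
\limsup\Psi_1/\theta\le\frac N{d+1}+1+(1-p^N)(N+1).
\]
Let $p\to1$ and then $N\to\infty$, and recall that $\Psi_2\le\Psi_1$.
\end{proof}

\section{Numerical Example}\label{s4}
Take the delay line of Lemma~\ref{line} with levels $(0,1,2,3,5)$, so that $N=5$, and let $\omega\to0$. Let $\theta=1$, and use the model (\ref{twopoint}) with $p=1/2$ and $d=3$. Until a positive timestamp is transmitted, the times $1,2,3,4$ cost $1,1,1,2$. Such a timestamp is still unavailable at these times with probabilities $1/2$, $1/4$, $1/8$, and $0$.

The optimal two-age policy sends it as soon as it is available. This gives $C=1$, $D=7/8$, and $\Psi_2=15/8$.

For a one-age policy, let $V_j$ be the optimal remaining cost after a useless transmission at time $j$. The recursion in Lemma~\ref{log} gives
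\[
V_3=2,\qquad V_2=\min\{2+V_3/2,\ 3\}=3,\qquad V_1=\min\{2+V_2/2,\ 3+V_3/4,\ 4\}=7/2 .
\]
Optimizing the time of the first transmission, we find
\[
\Psi_1=\min\{1+V_1/2,\ 2+V_2/4,\ 3+V_3/8,\ 4\}=11/4 .
\]
Thus $\Psi_1/\Psi_2=22/15\approx1.47$ already in this small instance. The bound (\ref{main}) is $15/8+\sqrt{7/4}\approx3.20$, against the true value $2.75$. The best no-age policy transmits once, at time $2$, and has $\Psi_0=3$.

\section{Conclusion}\label{s5}
We determined how far the timestamp-based policy of~\cite{sbj} can be simplified. With delays that are independent over time, the worst-case price of removing the age at the sensor is exactly $1+1/\sqrt2$. With delays bounded by $d\ge1$, the worst-case price of removing both ages is exactly $d+1$. The benchmark throughout was the two-age optimum. The lower bounds also hold against a trigger that sees the estimation mismatch, since such a trigger does at least as well, but we claim no upper bound against it. We have not determined whether the factor $2$ in Proposition~\ref{thr} is sharp, or whether $1+1/\sqrt2$ can be reduced when the delays are identically distributed and the loss is a long-run average.

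\end{document}
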